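# Explaining Wide ReLU Networks with Fisher Kernels: Prototype Selection without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher kernel prototype selection explains a set of test predictions by a few weighted training examples. Known comparisons with the best $r$ examples lose a restricted condition number, which two nearly identical inputs can make arbitrarily large. We remove this dependence for infinitely wide ReLU networks in the kernel regime, with fixed depth, biases, scalar output and unit-norm inputs. A greedy rule that exchanges two examples at a time keeps $O(r\log t\log\log t)$ of the $t$ training examples, and its excess error over the best $r$ examples decays geometrically. Without deletions, $O(r\sqrt{\log t}\,\log\log t\,\log(1/\epsilon))$ examples reduce the excess by a factor $\epsilon$, and the factor $\sqrt{\log t}$ is necessary for this rule. The constants do not depend on the input dimension, the data, the test set or the damping of the Fisher information. Selecting one example at a time has no such guarantee. For one-hidden-layer networks with smooth activations such as tanh or GELU, no polynomial-time algorithm has one, unless NP has randomized quasi-polynomial algorithms.

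## 1 Introduction

An explanation by training examples is useful only if it is short. Khanna, Kim, Ghosh and Koyejo [1] gave this idea a precise form. They embed examples by their Fisher scores and approximate the mean test embedding by a weighted subset of the training set. The subset is chosen by Sequential Bayesian Quadrature (SBQ). They show that $(M/m)\,r\log(1/\epsilon)$ selections compete with the best $r$ examples, where $M/m$ is a ratio of sparse eigenvalues of the kernel matrix.

This ratio tends to infinity when two training inputs approach one another. For an arbitrary model some assumption is unavoidable, because the problem contains sparse linear regression. We ask whether an assumption on the *model* can replace the assumption on the *data*: if a neural network admits a short explanation, can a short one always be found?

For infinitely wide networks, the answer depends on the activation. The kink of the ReLU makes the parameter gradient only $\tfrac12$-Hölder in the input. We show that this roughness forces every useful set of examples to contain a useful pair, with a loss that is independent of the dimension.

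Our contributions are the following.

- For kernels that are rough of order $\nu\in(0,1)$ (Definition 1), greedy selection of pairs satisfies the guarantee of [1] with $M/m$ replaced by $O((\log t)^\nu\log\log t)$. With deletions, $O(r(\log t)^{2\nu}\log\log t)$ examples suffice at every accuracy (Theorem 3). The result holds for arbitrary targets and for every damped Fisher information matrix computed on the training set.
- The tangent kernel of a ReLU network with biases is rough of order $\tfrac12$ on the unit sphere. Its roughness constant depends only on the depth and the bias scale (Proposition 2).
- The factor $(\log t)^\nu$ is necessary for greedy pair selection, and ordinary SBQ can fail already for $r=2$ (Theorem 5).
- For smooth dot-product kernels, even a factor $2^{(\log t)^{1-\delta}}$ is unattainable in polynomial time, unless NP has randomized quasi-polynomial algorithms (Theorem 6).

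**Related work:** Huszár and Duvenaud [2] identified SBQ with optimally weighted herding. The analysis in [1] uses the submodularity ratio of Das and Kempe [3], and its extension in [4] retains the condition number. So do the general exchange and thresholding methods for sparse optimization [5, 6]. Karvonen and Santin [7] recently proved optimal SBQ rates for Sobolev kernels and positive doubling measures. Those rates deteriorate with the dimension and do not compare with the best subset of a given training set. Moreover, Fisher scores carry the signs of the residuals, so our targets are signed. Tailor et al. [8] use greedy variance reduction with tangent features for data attribution. We know of no earlier polylogarithmic guarantee for these kernels that is free of both dimension and conditioning.

Our proof borrows several ideas. Extending functions through random partitions is due to Lee and Naor [9]. Our partitions are a softened form of Euclidean ball carving [10], with balls defined by the exponential tilt used for Brown–Resnick fields [11]. We handle the Fisher information with a version of Shen's critical radius for Schrödinger operators [12]. The passage from addition and deletion estimates to an exchange algorithm follows the pattern of [5]. The new ingredients are the two estimates themselves, Lemmas 10 and 11.

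## 2 Background

Let $T\subset\mathbb R^d\setminus\{0\}$ be a set of $t$ distinct training inputs, and let $Z=T\cup\{0\}$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for norms in feature space.

### 2.1 Fisher Kernels

Consider a model with scalar output. Let $\phi(x)\in\mathcal H$ be the gradient of the output at $x$ with respect to the parameters, and set $\phi(0)=0$. The score of a labeled example is $e_x\phi(x)$, where $e_x$ is the derivative of its log-likelihood with respect to the output. We assume $e_x\ne0$ on $T$.

Both the empirical and the model Fisher information on the training set have the form
$$\mathcal I=\sum_{x\in T}\gamma_x\,\phi(x)\phi(x)^\top,\qquad \gamma_x\ge0 .$$
This operator is singular for overparametrized models, so we use $(\mathcal I+\lambda\,\mathrm{Id})^{-1}$ with an arbitrary damping $\lambda>0$. Put $D_x=\gamma_x/\lambda$. Up to the irrelevant factor $\lambda$, the Fisher norm is
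$$\|\xi\|_F^2=\Big\langle \xi,\Big(\mathrm{Id}+\sum_{x\in T}D_x\phi(x)\phi(x)^\top\Big)^{-1}\xi\Big\rangle .$$
The choice $D=0$ gives the *practical* Fisher kernel. Our upper bounds hold for every $D\in[0,\infty)^T$.

### 2.2 Bayesian Quadrature

Fix targets $\mu=(\mu_1,\dots,\mu_q)\in\mathcal H^q$. For weights $w:T\to\mathbb R^q$, write $\Phi w=\sum_x w_x\otimes\phi(x)\in\mathcal H^q$. Squared norms on $\mathcal H^q$ are summed over components. For $S\subseteq T$, define
$$v(S)=\min_{\operatorname{supp}w\subseteq S}\|\mu-\Phi w\|_F^2,\qquad v_r^\star=\min_{|R|\le r}v(R).$$
The training multipliers $e_x$ have been absorbed into the weights.

If $q=1$ and $\mu$ is the mean test score, then $v(S)$ is the posterior variance minimized in [1]. Taking one target per test point instead asks a common set $S$ to explain each prediction separately. SBQ starts from $S=\emptyset$ and repeatedly adds the single point that decreases $v$ most.

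## 3 Prototype Selection with Rough Kernels

**Definition 1.** Let $0<\nu<1$. The feature map is *$(\nu,\Gamma)$-rough on $T$* if, after multiplication by a positive constant, it satisfies
$$\Big\|\sum_{x\in Z}\sigma_x\phi(x)\Big\|^2\ \ge\ -\frac12\sum_{x,y\in Z}\sigma_x\sigma_y|x-y|^{2\nu}\quad\text{whenever }\sum_{x\in Z}\sigma_x=0,\tag{1}$$
$$\|\phi(x)-\phi(y)\|^2\le\Gamma|x-y|^{2\nu}\quad\text{for all }x,y\in Z.\tag{2}$$

Condition (1) says that the kernel dominates the covariance of fractional Brownian motion. Together the conditions force $\Gamma\ge1$. Replacing $(\phi,D)$ by $(c\phi,D/c^2)$ leaves $v$ unchanged, so we may assume that (1) and (2) hold without rescaling.

Our main example is the tangent kernel [13] of an infinitely wide, fully connected ReLU network with at least one hidden layer. Let its biases be trainable, initialized at zero and scaled by $\beta>0$. For unit inputs with $u=\langle x,y\rangle$, the kernel with $j$ hidden layers is $\Theta_j(u)$, where [14]
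$$\Sigma_0=u,\qquad\Theta_0=u+\beta^2,\qquad\Sigma_j=k_1(\Sigma_{j-1}),\qquad\Theta_j=\Theta_{j-1}\,k_0(\Sigma_{j-1})+\Sigma_j+\beta^2 .$$
Here $k_0(u)=\frac12+\frac1\pi\arcsin u$ and $k_1(u)=\frac1\pi+\int_0^u k_0$. The coefficient comparison below is of the kind used in [15] to relate this kernel to the Laplace kernel.

**Proposition 2.** *Let $0<\nu<1$, and suppose $\langle\phi(x),\phi(y)\rangle=F(\langle x,y\rangle)$ on the unit sphere, where $F(u)=\sum_{l\ge0}a_lu^l$. Suppose that, for constants $a,A>0$,*
$$a_l\ge a(l+1)^{-1-\nu},\qquad F(1)\le A,\qquad F(1)-F(u)\le A(1-u)^\nu\quad(|u|\le1).\tag{3}$$
*Then $\phi$ is $(\nu,C_\nu A/a)$-rough on every finite set of unit vectors, in every dimension. Condition (3) holds with $\nu=\frac12$ for each $\Theta_j$, $j\ge1$, with constants depending only on $j$ and $\beta$.*

*Proof.* The right side of (1) is the quadratic form on $T$ of the kernel $B(u)=1-2^{\nu-1}(1-u)^\nu$. The Taylor coefficients of $B$ are at most $C_\nu(l+1)^{-1-\nu}$. Hence $(C_\nu/a)F-B$ has nonnegative coefficients and is a positive semidefinite kernel. This proves (1) after rescaling. Condition (2) follows from $\|\phi(x)-\phi(y)\|^2=2(F(1)-F(u))$ and $\|\phi(x)\|^2=F(1)$.

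Both $k_0$ and $k_1$ have nonnegative coefficients, and $k_0(0)=\frac12$. Thus $\Theta_j$ dominates $2^{1-j}(u+\beta^2)k_0(u)$ coefficientwise. The odd coefficients of $\arcsin$ have order $l^{-3/2}$, which gives the first part of (3).

Next, $k_1$ is $1$-Lipschitz and $k_1(1)=1$, so $1-\Sigma_j\le1-u$. Also $1-k_0(u)=O(\sqrt{1-u})$. Induction on $j$ gives the remaining parts. ∎

### 3.1 A Greedy Algorithm on Pairs

**Algorithm 1 (pair selection with budget $k\in\{2,3,\dots,\infty\}$).** Start with $S=\emptyset$ and repeat the following round.

1. While $|S|>k-2$, delete the point of $S$ whose deletion increases $v$ least.
2. Add a set $P\subseteq T$ with $|P|\le2$ that minimizes $v(S\cup P)$.

Let $S_n$ be the set after $n$ rounds. Then $|S_n|\le\min(k,2n)$. A round deletes at most two points and could put them back, so $v(S_n)$ never increases. It takes $O(t^2)$ evaluations of $v$. The algorithm needs only Fisher inner products and does not use $\nu$, $\Gamma$ or the input geometry.

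## 4 Analysis

**Theorem 3.** *For every $\nu\in(0,1)$ there is a constant $C_\nu\ge1$ with the following property. Let $t\ge16$, let $\phi$ be $(\nu,\Gamma)$-rough on $T$, and put*
$$\Lambda_-=C_\nu\Gamma(\log t)^\nu,\qquad\Lambda_+=\Lambda_-\log\log t .$$
*For every $D\in[0,\infty)^T$, every family of targets and every $r\ge1$, Algorithm 1 satisfies:*

*(a) If $k=\infty$, then $v(S_n)-v_r^\star\le e^{-n/(\Lambda_+r)}\,(v(\emptyset)-v_r^\star)$.*

*(b) If $k\ge162\,\Lambda_+\Lambda_-r$, then $v(S_n)-v_r^\star\le e^{-n/(2\Lambda_+r)}\,(v(\emptyset)-v_r^\star)$. Moreover, if a round fails to decrease $v$, the current set has $v(S)\le v_r^\star$.*

The proof is in Appendix A.1. Proposition 2 gives the following consequence.

**Corollary 4.** *Consider the wide ReLU network of Section 3 with $t\ge16$ unit-norm training inputs, and let $0<\epsilon\le\frac12$. For $k=\infty$, and also for a budget $k=O(r\log t\log\log t)$, Algorithm 1 reaches*
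$$v(S)-v_r^\star\le\epsilon\,(v(\emptyset)-v_r^\star)$$
*within $O(r\sqrt{\log t}\,\log\log t\,\log(1/\epsilon))$ rounds. The constants depend only on the depth and $\beta$.*

**Discussion:** The conclusion has the same form as the theorem of [1], but it needs no eigenvalue, separation or distributional assumption. The competing set may use arbitrarily large weights of either sign. In part (b), the length of the explanation is also independent of the accuracy.

Roughness is stable under spectral approximation. If the gradient Gram matrix of a finite network on $T$ lies between $K/2$ and $2K$, where $K$ is $(\nu,\Gamma)$-rough, then Theorem 3 applies to that network with constant $4\Gamma$.

### 4.1 Limits of Greedy Selection

The next theorem shows that pairs cannot be replaced by single points. It also shows that the dependence on $t$ in Theorem 3(a) is sharp up to the factor $\log\log t$. Its proof is in Appendix A.2.

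**Theorem 5.** *Fix a kernel satisfying (3), and take $D=0$ and $q=1$.*

*(a) For every $n\ge1$ and $\epsilon>0$ there is an instance with $v(\emptyset)=1+\epsilon$ and $v_2^\star\le\epsilon$ on which SBQ has $v(S)\ge1$ after $n$ selections.*

*(b) There is $c>0$ such that, for arbitrarily large $r$, some instance has $v_r^\star\le0.1\,v(\emptyset)$, while Algorithm 1 with $k=\infty$ has $v(S_n)\ge0.9\,v(\emptyset)$ for all $n\le c\,r(\log t)^\nu$.*

*In both cases the inputs are unit vectors and the target is a finite signed combination of their features.*

## 5 Relationship with Sparse Regression

A smooth feature map is nearly linear on a small patch of the sphere. An arbitrary sparse regression problem can therefore be placed inside such a patch.

We use the following result of Foster, Karloff and Thaler [16, Proposition 6]. Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$ and fix $\delta\in(0,1)$. There is $g(p)=2^{\Omega((\log p)^{1-\delta})}$ such that no randomized polynomial-time algorithm distinguishes these two cases, given $B\in\{0,1\}^{m\times p}$ and a sparsity $s$:

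- **Yes:** at most $s$ columns of $B$ sum to the all-ones vector $\mathbf 1$.
- **No:** every real $w$ with $|Bw-\mathbf 1|^2\le1$ has at least $s\,g(p)$ nonzero entries.

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. Fix $\delta\in(0,1)$ and a dot-product kernel $F(u)=\sum a_lu^l$ with $a_l\ge0$, $a_1>0$ and $\sum l^{1+\gamma}a_l<\infty$ for some $\gamma\in(0,1]$. Take $D=0$, or $D_x=1/(\lambda t)$ with fixed $\lambda>0$. No randomized algorithm running in time polynomial in the input size and $1/\epsilon$ can find, with high probability on every instance, a set satisfying*
$$|S|\le r\,2^{(\log t)^{1-\delta}},\qquad v(S)\le v_r^\star+\epsilon\,v(\emptyset).$$
*This holds for rational unit inputs, with the dimension part of the input, and for targets $\phi(x_+)-\phi(x_-)$ given by two test points.*

*Proof.* Use the result of [16] with $\delta/2$. For $b\in\{0,1\}^m$ and a rational $\tau>0$ with $\tau^2m\le1$, define the unit vector
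$$x(b)=\frac{(2\tau b,\ 1-\tau^2|b|^2)}{1+\tau^2|b|^2}=(2\tau b,1)+O(\tau^2m).$$
The training inputs are $x(0)$ and the images of the columns of $B$. Put $\mu=\phi(x(\mathbf 1))-\phi(x(0))$ and $r=s+1$. Since $\sum D_x$ is bounded, $\|\cdot\|_F$ and $\|\cdot\|$ are equivalent with fixed constants.

The inequality $1-u^l\le\min(2,l(1-u))$ and the moment assumption give
$$F(u)=F(1)-F'(1)(1-u)+O((1-u)^{1+\gamma}).$$
Thus, for weights with $\sum_b\sigma_b=0$,
$$\Big\|\sum_b\sigma_b\phi(x(b))\Big\|^2=F'(1)\Big|\sum_b\sigma_bx(b)\Big|^2+O\big(\|\sigma\|_1^2(\tau^2m)^{1+\gamma}\big).$$
In particular, $v(\emptyset)=O(\tau^2m)$.

In the Yes case, approximate $\mu$ by $\sum_i[\phi(x(b_i))-\phi(x(0))]$, where the columns $b_i$ sum to $\mathbf 1$. The residual weights satisfy $\sum\sigma_b=0$, $\sum\sigma_bb=0$ and $\|\sigma\|_1\le2p$. Hence $v_r^\star=O(p^2(\tau^2m)^{1+\gamma})$.

On the other hand, the kernel dominates $a_1\langle x,y\rangle$. Keeping only the first $m$ coordinates shows that every $S$ satisfies
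$$v(S)\ge c\,\tau^2\operatorname{dist}^2\big(\mathbf 1,\operatorname{span}\{b:x(b)\in S\}\big)$$
for a fixed $c>0$. Choose $\tau$ and $\epsilon$ inverse polynomial in $mp$, so small that $v_r^\star+\epsilon v(\emptyset)\le c\tau^2$ in the Yes case. For large $p$, the algorithm then returns fewer than $s\,g(p)$ columns whose span is within distance $1$ of $\mathbf 1$. This can be checked in polynomial time and is impossible in the No case. ∎

The tangent kernel of a one-hidden-layer network with activation $\varsigma$ is
$$\mathbb E[\varsigma(G)\varsigma(G')]+(u+\beta^2)\,\mathbb E[\varsigma'(G)\varsigma'(G')]+\beta^2,$$
where $G,G'$ are standard Gaussians with correlation $u$. By Hermite expansion, Theorem 6 applies with $\gamma=1$ if $\mathbb E\varsigma'(G)\ne0$ and $\varsigma$ and its first three derivatives are square-integrable under the Gaussian. This covers tanh, softplus and GELU.

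For coefficients $a_l\asymp(l+1)^{-1-\nu}$, Theorems 3 and 6 locate a threshold. Polylogarithmic approximation is possible for $0<\nu<1$ and hard for $\nu>1$.

**Conclusion:** For wide ReLU networks in the kernel regime, the best Fisher kernel explanation can be matched to any accuracy with a nearly logarithmic increase in length, on every unit-norm data set. The guarantee concerns the objective of [1] and makes no claim about retraining outside the linearized model. The borderline case $\nu=1$, networks with several outputs, and the necessity of the factor $\log\log t$ remain open.

## A Appendix

### A.1 Proof of Theorem 3

We first encode the Fisher information and the selected points as one mass distribution on $Z$ (Lemma 7). We then build random partitions of unity and use them to bound Fisher norms from below (Lemmas 8 and 9). These bounds show that some pair captures a share of the gain of any set (Lemma 10), and that a large set has a cheap point to delete (Lemma 11). Throughout this subsection, $C$ denotes constants depending only on $\nu$.

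#### Masses and the critical radius

A *mass* is a function $Q:Z\to[0,\infty]$ with $Q_0=\infty$. It defines a Hilbert seminorm
$$\|\xi\|_Q^2=\min_{\ell}\Big\{\|\xi-\Phi\ell\|^2+\sum_{x\in T}\frac{|\ell_x|^2}{Q_x}\Big\}.\tag{4}$$
Here $\ell_x$ must vanish if $Q_x=0$, and is free of charge if $Q_x=\infty$. We use the same formula on $\mathcal H$ and on $\mathcal H^q$. Note that $\|\xi\|_Q\le\|\xi\|$.

Let $D^S$ equal $\infty$ on $S\cup\{0\}$ and $D$ elsewhere. The ridge regression identity gives $\|\cdot\|_F=\|\cdot\|_{D^\emptyset}$, and therefore $v(S)=\|\mu\|_{D^S}^2$.

Let $B(x,\rho)$ be the closed ball in $Z$. The *critical radius* of $Q$ is
$$h(x)=\sup\{\rho>0:\ Q(B(x,\rho))\le\rho^{-2\nu}\},\qquad\sup\emptyset=0 .$$
The defining inequality holds for every $0<\rho<h(x)$. Also, $h(x)$ is at most the distance from $x$ to any point of infinite mass, and $h(x)>0$ when $Q_x<\infty$.

**Lemma 7.** *The function $h$ is $1$-Lipschitz, and $\|\phi(x)\|_Q^2\le2\Gamma h(x)^{2\nu}$.*

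*Proof.* If $|x-y|<\rho<h(x)$, then $B(y,\rho-|x-y|)\subseteq B(x,\rho)$. It follows that $h(y)\ge\rho-|x-y|$, which proves the first claim.

For the second, let $\rho>h(x)$ and $B=B(x,\rho)$. If $B$ contains a point $y$ of infinite mass, subtracting $\phi(y)$ in (4) gives the bound $\Gamma\rho^{2\nu}$. Otherwise, take $\ell_y=Q_y/Q(B)$ on $B$. By convexity and (2), the first term of (4) is at most $\Gamma\rho^{2\nu}$. The second is $1/Q(B)<\rho^{2\nu}$. Let $\rho\downarrow h(x)$. ∎

#### Soft partitions

We call the functions of a partition of unity *cells*. A cell *covers* $x$ if it is positive at $x$.

**Lemma 8.** *There is a universal function $\kappa:[0,\infty)\to[0,1]$, with $0\le\kappa(0)-\kappa(u)\le Cu^2$, for which the following holds. Every finite subset of a Euclidean space has a random finite partition of unity $(\psi_i)$ such that, for any two of its points at distance $u=|x-y|$:*

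1. $\mathbb E\sum_i\psi_i(x)\psi_i(y)=\kappa(u)$.
2. *The expected number of cells covering both $x$ and $y$ is at most $e^{1-u^2/8}$. This includes the case $x=y$.*
3. *The expected number of cells covering $x$ but not $y$ is at most $Cu$.*

*Proof.* Give $\omega=(\xi,\tau)\in\mathbb R^d\times\mathbb R$ the measure $\pi=N(0,\mathrm{Id})(d\xi)\,e^{-\tau}d\tau$. Define
$$\zeta_\omega(x)=\langle\xi,x\rangle-\tfrac12|x|^2+\tau,\qquad b_\omega(x)=\min\{1,\max\{0,\zeta_\omega(x)\}\}.$$
Change variables from $\tau$ to $z=\zeta(x)$. The factor $e^{\langle\xi,x\rangle-|x|^2/2}$ shifts the mean of $\xi$ to $x$. Hence, for every measurable $H\ge0$,
$$\int H(\zeta(x),\zeta(y))\,d\pi=\int_{\mathbb R}\mathbb E\,H(z,z+X)\,e^{-z}dz,\qquad X\sim N(-u^2/2,\,u^2).\tag{5}$$
In particular, $\pi(\zeta(x)>0)=1$, $\pi(\zeta(x)\ge1)=e^{-1}$ and $m_1:=\int b(x)\,d\pi=1-e^{-1}$. Equation (5) also gives
$$\pi(\zeta(x)>0,\ \zeta(y)>0)=\mathbb E\min(1,e^X)\le\mathbb Ee^{X/2}=e^{-u^2/8},\tag{6}$$
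$$\pi(\zeta(x)>0\ge\zeta(y))=e\,\pi(\zeta(y)\ge1>\zeta(x))=\mathbb E(1-e^X)_+\le2u.\tag{7}$$
For the last inequality, use $\mathbb E|X|\le u+u^2/2$ when $u\le1$, and the trivial bound $1$ otherwise.

Restrict $\pi$ to those $\omega$ for which $b_\omega$ is positive somewhere on the finite set. This restriction has finite total mass $\Pi\ge1$. Draw $\omega_1,\omega_2,\dots$ independently from its normalization, and put
$$\psi_i(x)=b_{\omega_i}(x)\prod_{i'<i}(1-b_{\omega_{i'}}(x)).$$
Almost surely every point has $b_{\omega_i}(x)=1$ for some $i$. Thus only finitely many cells are nonzero, and they sum to one.

By (5), $J(u)=\int b(x)b(y)\,d\pi$ depends only on $u$, and $J(u)\le m_1$. Summing a geometric series proves claim 1 with $\kappa=J/(2m_1-J)$. Moreover,
$$0\le J(0)-J(u)=\tfrac12\int(b(x)-b(y))^2d\pi\le\mathbb EX^2=u^2+u^4/4,$$
because the integrand is at most $(\zeta(x)-\zeta(y))^2$ and vanishes unless $\zeta(x)>0$ or $\zeta(y)>0$. The map $J\mapsto J/(2m_1-J)$ is increasing and Lipschitz on $[0,m_1]$, with values in $[0,1]$. This gives the stated bound on $\kappa$.

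Cell $i$ covers $x$ exactly when $\zeta_{\omega_i}(x)>0$ and all earlier values $\zeta_{\omega_{i'}}(x)$ are below $1$. Put $p=1-1/(e\Pi)$. By (6), the expectation in claim 2 is at most
$$\sum_{i\ge1}p^{i-1}\,\frac{e^{-u^2/8}}{\Pi}=e^{1-u^2/8}.$$
If cell $i$ covers $x$ but not $y$, then either $\zeta_{\omega_i}(y)\le0$ or some earlier draw has $\zeta(y)\ge1>\zeta(x)$. By (7), the expectation in claim 3 is at most
$$\sum_{i\ge1}p^{i-1}\frac{2u}{\Pi}+\sum_{i\ge2}(i-1)p^{i-2}\frac{2u}{e\Pi^2}=4eu.\qquad∎$$

We now use these partitions at all scales. Let $\theta$ be uniform on $[0,1]$, and set
$$s_j=2^{j+\theta},\qquad L^2=8\log(12|Z|^2),\qquad\rho_j=L/s_j\qquad(j\in\mathbb Z).$$
Given $\theta$, apply Lemma 8 independently to the sets $s_jZ$. This gives partitions $(\psi_{j,i})_i$ on $Z$.

Let $\mathcal G$ be the event that, for every $j$, no cell of level $j$ covers two points more than $\rho_j$ apart. By claim 2,
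$$\Pr(\mathcal G^c)\le\frac{|Z|^2}{2}\sum_{l\ge0}e^{1-4^lL^2/8}\le e\,|Z|^2e^{-L^2/8}<\frac14 .$$

For $\alpha=(i,i')$, define the *product cell* $\Psi_{j,\alpha}=\psi_{j,i}\,\psi_{j-1,i'}$. For each $j$ these again form a partition of unity. By independence and Lemma 8,
$$\mathbb E\big[\#\{\alpha:\Psi_{j,\alpha}(x)>0\}\mid\theta\big]\le e^2,\tag{8}$$
$$\mathbb E\big[\#\{\alpha:\Psi_{j,\alpha}(x)>0=\Psi_{j,\alpha}(y)\}\mid\theta\big]\le C\min(1,s_j|x-y|).\tag{9}$$

**Lemma 9.** *Fix a mass $Q$, weights $w:T\to\mathbb R^q$, and finite numbers $A$ and $E$. Suppose that on $\mathcal G$ we have random coefficients $\mathbf a_{j,\alpha}\in\mathbb R^q$ for which $f=\sum_{j,\alpha}\mathbf a_{j,\alpha}\Psi_{j,\alpha}$ converges absolutely on $Z$. Suppose also that $f$ vanishes wherever $Q=\infty$, that $\sum_x\langle w_x,f(x)\rangle=A$, and that*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_{j,\alpha}s_j^{2\nu}|\mathbf a_{j,\alpha}|^2+\sum_{x:\,Q_x<\infty}Q_x|f(x)|^2\Big)\Big]\le E .$$
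*Then $A^2\le CE\,\|\Phi w\|_Q^2$.*

*Proof.* Let $\ell$ attain the minimum in (4) for $\xi=\Phi w$. Put $\sigma=w-\ell$ on $T$, and choose $\sigma_0$ so that $\sum_Z\sigma_x=0$. Define
$$\mathcal E=\sum_{j,\alpha}s_j^{-2\nu}\Big|\sum_{x\in Z}\sigma_x\Psi_{j,\alpha}(x)\Big|^2 .$$
Let $\eta(u)=\kappa(0)^2-\kappa(u)\kappa(u/2)$, so that $0\le\eta(u)\le C\min(1,u^2)$. Claim 1 of Lemma 8, the zero sum of $\sigma$, and averaging over $\theta$ give
$$\begin{aligned}\mathbb E\,\mathcal E&=-\frac1{\log2}\sum_{x,y}\langle\sigma_x,\sigma_y\rangle\int_0^\infty\eta(s|x-y|)\,\frac{ds}{s^{1+2\nu}}\\&=-\frac1{\log2}\Big(\int_0^\infty\frac{\eta(u)\,du}{u^{1+2\nu}}\Big)\sum_{x,y}\langle\sigma_x,\sigma_y\rangle|x-y|^{2\nu}\ \le\ C\|\Phi(w-\ell)\|^2 .\end{aligned}$$
The integral is finite because $0<\nu<1$. The last step applies (1) to each component.

On $\mathcal G$ we have $f(0)=0$, so
$$A=\sum_{j,\alpha}\Big\langle\mathbf a_{j,\alpha},\sum_{x\in Z}\sigma_x\Psi_{j,\alpha}(x)\Big\rangle+\sum_{x\in T}\langle\ell_x,f(x)\rangle .$$
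Multiply by $\mathbf 1_{\mathcal G}$, take expectations and apply Cauchy–Schwarz:
$$\Pr(\mathcal G)^2A^2\le E\Big(\mathbb E\,\mathcal E+\sum_x\frac{|\ell_x|^2}{Q_x}\Big)\le CE\,\|\Phi w\|_Q^2.\qquad∎$$

#### Adding a pair

**Lemma 10.** *For all $S,R\subseteq T$ with $|R|\le r$,*
$$v(S)-v(S\cup R)\le\Lambda_+\,r\max_{P\subseteq R,\ |P|\le2}\big(v(S)-v(S\cup P)\big).$$

*Proof.* We may assume that $R$ is nonempty and disjoint from $S$. Call the maximum $\Delta$. Let $Q=D^S$, with critical radius $h$. Then $h>0$ on $R$.

Put $g_0(x)=(\langle\mu_i,\phi(x)\rangle_Q)_{i\le q}$. Orthogonal projection gives, for every $P\subseteq T$,
$$v(S)-v(S\cup P)=\sup_{\operatorname{supp}w\subseteq P}\frac{\big(\sum_x\langle w_x,g_0(x)\rangle\big)^2}{\|\Phi w\|_Q^2},\tag{10}$$
with $0/0=0$. If $\Delta=0$, then $g_0=0$ on $R$ and we are done. Otherwise set $g=g_0/\sqrt{2\Gamma\Delta}$. Apply (10) to a weight at one point, and to opposite weights at two points. Lemma 7 and (2) give
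$$|g(x)|\le h(x)^\nu,\qquad|g(x)-g(y)|\le|x-y|^\nu\qquad(x,y\in R).\tag{11}$$
Working on $\mathcal G$, we extend $g$ from $R$ to a function to which Lemma 9 applies.

*Construction.* Fix an ordering of $R$. If a cell $\psi_{j,i}$ covers a point of $R$, its *representative* $p$ is the first such point. Call the cell *active* if $h(p)\ge4\rho_j$. Set $g_{j,i}=g(p)$ for active cells, and $g_{j,i}=0$ for all other cells. For $\alpha=(i,i')$, let
$$\mathbf a_{j,\alpha}=\begin{cases}g_{j,i}-g_{j-1,i'}&\text{if }\Psi_{j,\alpha}\text{ covers a point of }R,\\0&\text{otherwise.}\end{cases}$$
Let $f=\sum\mathbf a_{j,\alpha}\Psi_{j,\alpha}$.

*Size of the coefficients.* Suppose $\Psi_{j,\alpha}$ covers a point of $R$. Let $p$ and $p'$ represent its fine and coarse factors. Since $\rho_{j-1}=2\rho_j$, we have $|p-p'|\le3\rho_j$.

If the coarse factor is active, then $h(p)\ge8\rho_j-3\rho_j$, so the fine factor is active too. In this case (11) gives $|\mathbf a_{j,\alpha}|\le(3\rho_j)^\nu$. If only the fine factor is active, then $h(p)<8\rho_j+3\rho_j$, and (11) gives $|\mathbf a_{j,\alpha}|\le(11\rho_j)^\nu$. Thus
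$$|\mathbf a_{j,\alpha}|\le11\rho_j^\nu,\tag{12}$$
and a nonzero coefficient requires an active fine factor.

*The mass term.* Suppose a product cell of level $j$ with nonzero coefficient covers $y\in Z$. Its fine representative satisfies $|y-p|\le\rho_j\le h(p)/4$. Lemma 7 then gives
$$3\rho_j\le h(y)\le\tfrac54h(p).$$
Summing (12) over the levels with $3\rho_j\le h(y)$ shows that $f$ converges absolutely and that $|f(y)|\le Ch(y)^\nu$. Moreover, $f$ is supported in the balls $B(p,h(p)/4)$ with $p\in R$. These balls have finite mass, so $f$ vanishes where $Q=\infty$, and
$$\sum_{y:\,Q_y<\infty}Q_y|f(y)|^2\le C\sum_{p\in R}h(p)^{2\nu}\,Q\big(B(p,h(p)/4)\big)\le Cr.\tag{13}$$

*Interpolation.* For $x\in R$, put $f_j(x)=\sum_ig_{j,i}\psi_{j,i}(x)$. Then
$$\sum_\alpha\mathbf a_{j,\alpha}\Psi_{j,\alpha}(x)=f_j(x)-f_{j-1}(x).$$
At sufficiently coarse levels no cell is active, so $f_j(x)=0$. At sufficiently fine levels every cell covering $x$ is active and has representative $x$, so $f_j(x)=g(x)$. The sum telescopes to $f(x)=g(x)$.

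*Number of nonzero coefficients.* Charge each nonzero $\mathbf a_{j,\alpha}$ to the first point $z\in R$ covered by $\Psi_{j,\alpha}$. There are two cases.

First, both factors may have representative $z$. Then only the fine factor is active, so $4\rho_j\le h(z)<8\rho_j$. This determines $j$. By (8), the expected number of such charges to $z$ is at most $e^2$.

Otherwise one representative precedes $z$. Let $z^-$ be a nearest point to $z$ among its predecessors in $R$. Then $|z-z^-|\le2\rho_j$. Also $\Psi_{j,\alpha}$ does not cover $z^-$, by the choice of $z$. By (9), the expected number of these charges, given $\theta$, is at most
$$C\sum_{j:\ s_j|z-z^-|\le2L}\min(1,s_j|z-z^-|)\le C\log L .$$

The expected number of nonzero coefficients, counted on $\mathcal G$, is therefore at most $Cr\log L$. By (12), each has $s_j^{2\nu}|\mathbf a_{j,\alpha}|^2\le121L^{2\nu}$. Together with (13), this allows $E=CrL^{2\nu}\log L$ in Lemma 9. Thus every $w$ supported on $R$ satisfies
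$$\Big(\sum_x\langle w_x,g_0(x)\rangle\Big)^2\le C\,\Gamma\Delta\,rL^{2\nu}\log L\ \|\Phi w\|_Q^2 .$$
Since $L^2=O(\log t)$, equation (10) finishes the proof. ∎

#### Deleting a point

**Lemma 11.** *Let $|S|>r$, let $w$ be optimal weights for $S$, and let $w'$ be any weights supported on a set $R\subseteq T$ with $|R|\le r$. Then*
$$\min_{x\in S}\big(v(S\setminus\{x\})-v(S)\big)\le\frac{\Lambda_-}{|S|-r}\,\|\Phi(w-w')\|_F^2 .$$

*Proof.* For $x\in S$, let $h_x>0$ be the critical radius of $D^{S\setminus\{x\}}$ at $x$. Pythagoras and Lemma 7 give
$$v(S\setminus\{x\})-v(S)=|w_x|^2\,\|\phi(x)\|^2_{D^{S\setminus\{x\}}}\le2\Gamma|w_x|^2h_x^{2\nu}.\tag{14}$$
The radius $h_x$ is at most the distance from $x$ to $(S\setminus\{x\})\cup\{0\}$. Hence the balls $B_x=B(x,h_x/3)$ are disjoint and avoid $0$. Let $S'$ consist of those $x\in S$ whose balls miss $R$. Then $|S'|\ge|S|-r$. Put $A=\sum_{x\in S'}|w_x|^2h_x^{2\nu}$.

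For $x\in S'$, take the level $j$ with $h_x/6<\rho_j\le h_x/3$. Give the coefficient $h_x^{2\nu}w_x$ to every product cell of that level covering $x$. On $\mathcal G$ these cells are supported in $B_x$, so the assignments do not conflict. Set all other coefficients to zero.

The resulting $f$ vanishes outside the balls $B_x$ with $x\in S'$. It satisfies $f(x)=h_x^{2\nu}w_x$, and $|f|\le h_x^{2\nu}|w_x|$ on $B_x$. Since $D(B_x)\le(h_x/3)^{-2\nu}$, we obtain
$$\sum_y\langle w_y-w'_y,f(y)\rangle=A,\qquad\sum_yD_y|f(y)|^2\le9A .$$
By (8) and $s_j<6L/h_x$, we also have $\mathbb E[\mathbf 1_{\mathcal G}\sum s_j^{2\nu}|\mathbf a_{j,\alpha}|^2]\le CL^{2\nu}A$.

Lemma 9, with $Q=D^\emptyset$, now gives $A\le CL^{2\nu}\|\Phi(w-w')\|_F^2$. Averaging (14) over $S'$ completes the proof. ∎

#### Completing the proof

Let $R$ attain $v_r^\star$. Write $\operatorname{gap}(S)=v(S)-v_r^\star$, and let $\Delta(S)$ be the largest gain from adding at most two points. Since $v(S\cup R)\le v(R)$, Lemma 10 gives $\Delta(S)\ge\operatorname{gap}(S)/(\Lambda_+r)$. A gap that becomes nonpositive stays so. Part (a) follows.

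For part (b), let $\mu_S$ be the optimal approximation of $\mu$ from $S$, and put $U(S)=\|\mu_S-\mu_R\|_F$. Expanding $v(R)$ gives
$$2\langle\mu-\mu_S,\ \mu_R-\mu_S\rangle_F=\operatorname{gap}(S)+U(S)^2 .$$
Moving from $\mu_S$ to $(\mu_S+\mu_R)/2$ therefore decreases the error by $\operatorname{gap}(S)/2+U(S)^2/4$. So, when $\operatorname{gap}(S)\ge0$, Lemma 10 yields
$$\Delta(S)\ge\frac{\max\{\operatorname{gap}(S),\ U(S)^2/4\}}{\Lambda_+r}.\tag{15}$$

Consider a round that starts at $S$ with positive gap. Let $S^-$ be the set after step 1, and put
$$c=v(S^-)-v(S),\qquad\eta=\frac1{160\Lambda_+r}.$$
Each deletion is made from a set of size at least $k-1$, and $\Lambda_-/(k-1-r)\le\eta$. By Pythagoras, deletions move the optimal approximation by the square root of their cost.

By Lemma 11, the first deletion, if any, costs at most $\eta U(S)^2$. It therefore at most doubles $U$, and the second deletion, if any, costs at most $4\eta U(S)^2$. Hence $c\le5\eta U(S)^2$ and $U(S^-)\ge U(S)-\sqrt c\ge U(S)/2$.

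Since $\operatorname{gap}(S^-)\ge\operatorname{gap}(S)>0$, inequality (15) applies to $S^-$ and gives
$$c\le20\eta\,U(S^-)^2\le80\eta\Lambda_+r\,\Delta(S^-)=\tfrac12\Delta(S^-).$$
The whole round thus decreases $v$ by
$$\Delta(S^-)-c\ \ge\ \tfrac12\Delta(S^-)\ \ge\ \frac{\operatorname{gap}(S)}{2\Lambda_+r}.$$
Both assertions of (b) follow. ∎

### A.2 Proof of Theorem 5

Write $\phi(x)=\sqrt{a_0}\,\mathbf e_0+\chi(x)$, where $\chi$ is a feature map of $F-a_0$, orthogonal to the unit vector $\mathbf e_0$. Orthogonal inputs have orthogonal images under $\chi$, and $\|\chi(x)\|^2=\alpha:=F(1)-a_0$.

Both constructions use decoys $z_1,\dots,z_{2n}$. These are orthonormal inputs, orthogonal to all other inputs. Put $\mathbf e_i=\chi(z_i)/\sqrt\alpha$ and give $z_i$ the sign $(-1)^i$. The vector $\sum_{i=1}^{2n}(-1)^i\mathbf e_i$ is a combination of the features $\phi(z_i)$, because the signs sum to zero.

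**(a)** Add two nearby inputs $x\ne x'$, and let
$$\mu=\frac{\phi(x)-\phi(x')}{\|\phi(x)-\phi(x')\|}+b\sum_{i=1}^{2n}(-1)^i\mathbf e_i,\qquad b=\sqrt{\frac{\epsilon}{2n}} .$$
Then $v(\emptyset)=1+\epsilon$ and $v_2^\star\le\epsilon$. Choose $x'$ so close to $x$ that $\delta:=\|\phi(x)-\phi(x')\|/2<b\sqrt\alpha$.

Suppose $S$ consists of fewer than $n$ decoys. All unselected features have the same distance from the span of the selected features. They also have the same inner product, say $c$, with $\mu_S$. Their inner products with the residual are $\pm b\sqrt\alpha-c$ for decoys, and $\pm\delta-c$ for $x$ and $x'$.

Decoys of both signs remain, and $b\sqrt\alpha+|c|>\delta+|c|$. So SBQ selects another decoy. After $n$ selections, the first term of $\mu$ is still orthogonal to every selected feature, and $v(S)\ge1$.

**(b)** Constants here may depend on $F$. For large $m$, let $N=\lfloor e^{m/16}\rfloor$. Hoeffding's inequality for random sign vectors gives a set $Y$ of $N$ unit vectors in $\mathbb R^m$ whose pairwise inner products have absolute value at most $\frac12$. Let $K$ be the Gram matrix of $\chi$ on $Y$. It is positive definite, since the matrices $(\langle y,y'\rangle^l)$ tend to the identity as $l\to\infty$.

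Take $l_0=\lfloor c_0m\rfloor$, with $c_0>0$ so small that $\binom{m+l_0}{l_0}\le N/2$ for large $m$. The terms of $K$ of degree at most $l_0$ then have total rank at most $N/2$. Applying (3) at $u=1-1/l_0$ shows that the other terms have total trace
$$N\sum_{l>l_0}a_l\le CNm^{-\nu}.$$
Hence the smallest $\lceil N/2\rceil$ eigenvalues of $K$ sum to at most $CNm^{-\nu}$. By Cauchy–Schwarz, $\operatorname{tr}K^{-1}\ge cNm^\nu$.

Averaging over random signs gives $\sigma\in\{\pm1\}^Y$ with $\sigma^\top K^{-1}\sigma\ge cNm^\nu$. Put $\xi=\sum_y(K^{-1}\sigma)_y\chi(y)$. Then $\langle\xi,\phi(y)\rangle=\pm1$ on $Y$, and $\|\xi\|^2\ge cNm^\nu$.

Take a copy $Y'$ of $Y$ in orthogonal coordinates, with corresponding vector $\xi'$. The vector $\xi-\xi'$ lies in the span of $\phi(Y\cup Y')$, since its coefficients sum to zero. Let $r=2N$, $V=\|\xi-\xi'\|^2$ and $b^2=5/a_1$. Choose $n=\lfloor c_1Nm^\nu\rfloor$, with $c_1>0$ so small that $2nb^2\le V/10$. The training set consists of $Y$, $Y'$ and the decoys, and the target is
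$$\mu=\xi-\xi'+b\sum_{i=1}^{2n}(-1)^i\mathbf e_i .$$
Then $v_r^\star\le V/10$ and $V\le v(\emptyset)\le1.1V$.

We claim that each of the first $n$ rounds selects two decoys of opposite signs. Suppose this has held so far. The residual is then
$$\xi-\xi'+b\sum_{z_i\notin S}(-1)^i\mathbf e_i .$$
It is orthogonal to $\mathbf e_0$ and to $\chi(S)$. So the gain of a set $P$ of unselected points is at most the squared norm of its projection on $\operatorname{span}\chi(P)$. There are four cases.

- At most two points of $Y\cup Y'$ gain at most $4/a_1<b^2$, since their Gram matrix under $\chi$ has smallest eigenvalue at least $a_1/2$.
- One decoy, with or without a point of $Y\cup Y'$, gains at most $b^2+1/a_1<2b^2$.
- Two decoys of the same sign gain less than $2b^2$, since $a_0>0$ keeps $\mathbf e_i+\mathbf e_j$ out of $\operatorname{span}\phi(S\cup P)$.
- Two decoys of opposite signs gain exactly $2b^2$.

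This proves the claim. Therefore $v(S_n)=V\ge0.9\,v(\emptyset)$, and earlier rounds have at least this error. Finally, $t=r+2n$ gives $\log t=O(m)$, so $n\ge c\,r(\log t)^\nu$. ∎
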